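# A Short Proof for the Pruning Algorithm for Robust Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim (2018) gave a pruning algorithm for isotonic regression with separable, possibly nonconvex losses on a grid of $k+1$ points. Its main guarantee is that it finds a global minimizer in $O(nk)$ time, and in $O(n\log k)$ time when the losses are convex. We give a short, self-contained proof of this guarantee, covering both pruning rules and both running times. One summation by parts replaces the original analysis of reweighted sequences, and one invariant handles both rules. We also correct two boundary cases in the published description, without restricting the input or changing the bounds.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathcal G_k^n}\ \sum_{i\in[n]} f_i(x_i)\quad\text{subject to}\quad x_1\le x_2\le\dots\le x_n, \tag{1}$$

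where $[n]=\{1,\dots,n\}$, $\mathcal G_k=\{0,1/k,\dots,1\}$, and the functions $f_i:[0,1]\to\mathbb R$ need not be convex. This is the discretized form of isotonic regression with a general loss, such as Tukey's biweight. Following Lim (2018), we take $k\ge2$ to be a power of two.

Lim's algorithm keeps a set of candidate intervals for each coordinate and halves them repeatedly. One rule discards intervals by comparing lower and upper bounds, and another discards them using linear underestimators. Lim's Theorem 3.6 states that the algorithm solves Problem (1) in $O(nk)$ time, and in $O(n\log k)$ time for convex functions when subgradients are used.

The original argument, which is the only one we know of, tracks how the best prefix of a sequence moves when the sequence is extended, increased or reweighted. For the underestimator rule it uses a four-part lemma with an inner induction, a second lemma, two propositions and three auxiliary algorithms. The two propositions saying that a full pass of either rule is safe are stated there without proof.

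We avoid tracking prefixes. Moving a stretch of an optimal solution to the midpoint of an interval cannot lower the cost. The change in cost is at most a positive combination of partial sums of slopes, and the algorithm tests exactly the extreme value of these sums. This gives the needed sign in one line. It then suffices to follow a single monotone chain of intervals around one optimal solution.

Section 2 sets up the dynamic programs. Section 3 describes the algorithm and proves the theorem, with the two proofs for the underestimator rule in Appendix A. The two boundary corrections are (C1) and (C2) below. Appendix B, which the proof does not use, shows that the algorithm can fail if either is omitted.

**Existing methods and sources of the argument.** Dynamic programming solves Problem (1) in $O(nk)$ time, and the scaling algorithm of Ahuja and Orlin (2001) solves the convex case in $O(n\log k)$ time. Bach (2018) treats nonconvex losses through submodular optimization. The algorithm analyzed here is Lim's, as is the idea of moving coordinates to the midpoint and bounding the change by slopes. Our summation is Abel's, written as an integral over level sets. Level-set arguments are standard for convex problems of this kind (Hochbaum and Queyranne, 2003; Chambolle, 2005), and so is breaking ties by an extreme minimizer (see Kolmogorov et al., 2016).

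**Related problems.** In discrete energy minimization, rules that discard labels while retaining an optimum are studied under the name *persistency*; see Shekhovtsov (2014). Our proof does not rely on a result from any of these papers.

## 2 Dynamic Programming

A *cell* at resolution $k'$ is a closed interval between consecutive points of $\mathcal G_{k'}$. Cells are ordered from left to right. For each $i$, the algorithm holds a set $\mathcal I_i$ of cells at the current resolution. Let $\mathcal S_i$ be the set of their endpoints. For $y\in\mathcal S_i$ and $J\in\mathcal I_i$, define

$$
\begin{aligned}
A_i(y)&=f_i(y)+\min\{A_{i+1}(y') : y'\in\mathcal S_{i+1},\ y'\ge y\},\\
B_i(J)&=\min_{z\in J}f_i(z)+\min\{B_{i+1}(J') : J'\in\mathcal I_{i+1},\ J'\ge J\}.
\end{aligned}
$$

The second terms are omitted for $i=n$, and $\min\emptyset=\infty$. As in Lim's analysis, evaluating $f_i$ or its minimum over a cell takes constant time.

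Thus $A_i(y)$ is the least cost of a nondecreasing tail in $\mathcal S_i\times\dots\times\mathcal S_n$ that starts at $y$. Backtracking from a minimizer of $A_1$ gives a best nondecreasing vector in $\mathcal S_1\times\dots\times\mathcal S_n$.

The lower bound attached to a cell is

$$A_i^{\mathrm{LB}}([a,c])=\min\{B_i([a,c]),\,A_i(a)\}. \tag{C1}$$

Lim writes out the lower-bound recursion only for the full grid. There $B_i([a,c])\le A_i(a)$, so (C1) agrees with that definition. Once cells have been deleted, (C1) prevents a cell from being pruned by its own left endpoint.

## 3 The Pruning Algorithm and Its Analysis

Throughout, $x$ denotes a fixed optimal solution of Problem (1) whose coordinate sum is as large as possible.

**Definition 3.1.** *A* witness *is a sequence of cells $J_1\le\dots\le J_n$ with $x_i\in J_i\in\mathcal I_i$ for all $i$.*

We show that if a witness exists before either rule is applied, then one exists afterwards.

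### 3.1 Pruning by bounds

The *gaps* of a finite set $Z\subseteq[0,1]$ are the closed intervals between consecutive points of $Z\cup\{1\}$.

> **Algorithm 1: the bound rule** (Lim's Algorithm 3)
>
> Compute all $\mathcal S_i$, $A_i$ and $A_i^{\mathrm{LB}}$ once, and set $Z=\{0\}$. For $i=1,\dots,n$:
>
> 1. Keep $J\in\mathcal I_i$ if and only if it lies in a gap $G$ of $Z$ and $A_i^{\mathrm{LB}}(J)\le\min\{A_i(y):y\in\mathcal S_i\cap G\}$.
> 2. Replace $Z$ by the set of endpoints of the cells just kept.

**Proposition 3.2.** *Algorithm 1 deletes no cell of a witness.*

*Proof.* We use induction on $i$, with $x_0=0$. First, $J_i$ lies in a gap $G$ in which every point of $\mathcal S_i$ is either the left endpoint of $J_i$ or at least $x_{i-1}$. This is clear for $i=1$. For $i>1$, the kept cell $J_{i-1}$ is itself a gap, so either $G=J_i=J_{i-1}$ or $J_i$ lies in a gap to the right of $J_{i-1}$. The claim holds in both cases.

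Now let $y\in\mathcal S_i\cap G$. If $y$ is the left endpoint of $J_i$, then $A_i(y)\ge A_i^{\mathrm{LB}}(J_i)$ by (C1). If $y\ge x_{i-1}$, any tail starting at $y$ can be appended to $x_1,\dots,x_{i-1}$. Optimality of $x$ and the chain $J_i\le\dots\le J_n$ then give

$$A_i(y)\ \ge\ \sum_{h=i}^n f_h(x_h)\ \ge\ B_i(J_i)\ \ge\ A_i^{\mathrm{LB}}(J_i).$$

So $J_i$ is kept. ∎

### 3.2 Pruning by linear underestimators

The second rule uses Lim's oracle for slopes.[^1]

**Assumption 3.3.** *Given $i$ and $a<b<c$ in $[0,1]$, one can find in constant time numbers $g_i^L,g_i^R$ such that*

$$f_i(z)\ge f_i(b)+g_i^L(z-b)\ \text{ on }[a,b],\qquad f_i(z)\ge f_i(b)+g_i^R(z-b)\ \text{ on }[b,c].$$

Lowering $g_i^R$ keeps it valid. We replace it by $\min(g_i^L,g_i^R)$, so that

$$g_i^R\le g_i^L. \tag{C2}$$

This changes nothing if $f_i$ is differentiable at $b$, since then $g_i^R\le f_i'(b)\le g_i^L$.

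A *block* of a cell $J$ is a maximal set of consecutive indices $i$ with $J\in\mathcal I_i$.

> **Algorithm 2: the underestimator rule** (Lim's Algorithms 4 and 5)
>
> For each cell $J=[a,c]$ in $\bigcup_i\mathcal I_i$, with midpoint $b$, and each block $\{s,\dots,t\}$ of $J$:
>
> 1. Let $l$ be the last index in $[n]$ holding a cell to the left of $J$, or $0$ if there is none. Let $r$ be the first index holding a cell to the right of $J$, or $n+1$ if there is none.
> 2. Obtain the slopes for $s\le i\le t$. Starting from $S^L_{t+1}=S^R_{s-1}=0$, compute
> $$S_i^L=g_i^L+\max(S_{i+1}^L,0),\qquad S_i^R=g_i^R+\min(S_{i-1}^R,0).$$
> 3. With $i$ and $h$ ranging over the block, set
> $$I^L=\{i: S_i^L>0,\text{ and }S_h^L>0\text{ whenever }l<h<i\},$$
> $$I^R=\{i: S_i^R\le0,\text{ and }S_h^R\le0\text{ whenever }i<h<r\}.$$
> 4. Give index $i$ the half $[a,b]$ if $i\in I^L$. Give it $[b,c]$ if $i\in I^R$ or $i\notin I^L$.
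>
> Finally, replace each $\mathcal I_i$ by the set of halves given to $i$.

Unrolling step 2 gives

$$S_i^L=\max_{i\le j\le t}\ \sum_{h=i}^j g_h^L,\qquad S_i^R=\min_{s\le j\le i}\ \sum_{h=j}^i g_h^R. \tag{2}$$

In the next two statements the resolution $k'$ is a power of two less than $k$, so all midpoints lie in $\mathcal G_k$. The proofs are in Appendix A.

**Lemma 3.4.** *Let $J_1,\dots,J_n$ be a witness, and let $b$ be the midpoint of $J_i$. In the block of $J_i$ containing $i$,*

$$x_i<b\ \Longrightarrow\ S_i^L>0,\qquad\qquad x_i>b\ \Longrightarrow\ S_i^R\le0.$$

**Proposition 3.5.** *If there is a witness before Algorithm 2 is applied, there is one afterwards.*

### 3.3 Putting the rules together

> **Algorithm 3: the pruning algorithm** (Lim's Algorithm 6)
>
> 1. Set $k'=1$ and $\mathcal I_i=\{[0,1]\}$ for all $i$.
> 2. While $k'<k$, apply Algorithm 2, then apply Algorithm 1, and double $k'$.
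> 3. Use the tables $A_i$ to return a best nondecreasing vector in $\mathcal S_1\times\dots\times\mathcal S_n$.

For convex functions, *using subgradients* means that $g_i^L=g_i^R=g_i$ is a subgradient of $f_i$ at $b$. An oracle that returns the left and right derivatives also has this form after (C2).

**Theorem 3.6.** *Algorithm 3 solves Problem (1) in $O(nk)$ time. If all $f_i$ are convex and subgradients are used, it takes $O(n\log k)$ time.*

*Proof.* **Correctness.** The initial cells form a witness. By Propositions 3.2 and 3.5, a witness exists at every stage. When $k'=k$, the grid point $x_i$ is an endpoint of $J_i$. The final step therefore optimizes over a set of feasible vectors that contains $x$.

**General running time.** A round that starts with $N=\sum_i|\mathcal I_i|\ge n$ cells takes $O(N)$ time. To see this, store the pairs $(J,i)$ with $J\in\mathcal I_i$ sorted by $J$ and then by $i$. Blocks are stretches of this list, and $l$ and $r$ come from a running maximum and a running minimum. Emitting the left halves of each cell before its right halves preserves the order. Distributing the list by $i$ gives each $\mathcal I_i$ in sorted order. The tables and Algorithm 1 then need only merged scans of the lists of adjacent indices, with running minima. The final step is linear for the same reason. Since $N\le nk'$ and $k'$ doubles, the total time is $O(nk)$.

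**Convex running time.** It suffices to show that each $\mathcal I_i$ always consists of one cell. Suppose this holds at the start of a round. These cells must be the witness, so they are in nondecreasing order, and each block has $l=s-1$ and $r=t+1$.

Hence $I^L$, if nonempty, is a prefix $\{s,\dots,j\}$ with $S_{j+1}^L\le0$. The recursion for $S^L$ gives

$$g_h+\dots+g_j=S_h^L>0\qquad(s\le h\le j).$$

By (2), $S_j^R>0$, which excludes every $i\le j$ from $I^R$. Thus $I^L$ and $I^R$ are disjoint, and each index receives exactly one half. By Propositions 3.5 and 3.2, Algorithm 1 keeps it. All $\log_2k$ rounds and the final step therefore have $N=n$. ∎

## 4 Conclusions

Both pruning rules preserve a monotone chain of cells around one optimal solution. This invariant gives correctness, and in the convex case it also leads to one cell per index. The proof is unchanged if the bound rule is skipped in some rounds, or if $\min_{z\in J} f_i(z)$ is replaced by any lower bound for $f_i$ on $J$.

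## A Proofs for the Underestimator Rule

Fix a cell $[a,c]$ of the witness, with midpoint $b$. The indices $h$ with $J_h=[a,c]$ form a run $p,\dots,q$ inside one block of this cell. Earlier indices hold a witness cell to its left, and later indices hold one to its right. Hence

$$x_h\le a\ \ (h<p),\qquad x_h\ge c\ \ (h>q),\qquad l\ge p-1,\qquad r\le q+1. \tag{3}$$

### A.1 Summation by parts

*Proof of Lemma 3.4.* Let $p\le i\le q$. Suppose $x_i<b$, and let $j$ be the last index with $x_j<b$. By (3), $j\le q$. Raising $x_i,\dots,x_j$ to $b$ preserves feasibility and increases the coordinate sum. By the choice of $x$, it strictly increases the cost. Therefore

$$0<\sum_{h=i}^j\bigl(f_h(b)-f_h(x_h)\bigr)\le\sum_{h=i}^j g_h^L(b-x_h)=\int_{x_i}^b\sum_{\substack{i\le h\le j\\ x_h\le z}}g_h^L\,dz\le(b-x_i)\,S_i^L .$$

The last step holds because $x$ is nondecreasing, so each integrand value is one of the sums in the formula (2) for $S_i^L$.

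If $x_i>b$, let $j\ge p$ be the first index with $x_j>b$. Lowering $x_j,\dots,x_i$ to $b$ preserves feasibility, so in the same way

$$0\ge\sum_{h=j}^i\bigl(f_h(x_h)-f_h(b)\bigr)\ge\sum_{h=j}^i g_h^R(x_h-b)=\int_b^{x_i}\sum_{\substack{j\le h\le i\\ x_h\ge z}}g_h^R\,dz\ge(x_i-b)\,S_i^R. \qquad ∎$$

### A.2 Halving the witness

*Proof of Proposition 3.5.* Let $m$ be the first index in $p,\dots,q$ with $x_m>b$ or $S_m^L\le0$. Put $m=q+1$ if there is none.

All indices $p\le i<m$ have $x_i\in[a,b]$ and $S_i^L>0$. Since $l\ge p-1$, they belong to $I^L$.

Now let $m\le i\le q$. Lemma 3.4 and the choice of $m$ give $x_m\ge b$, so $x_i\in[b,c]$. If $x_i>b$, the lemma gives $S_i^R\le0$. If $x_i=b$, then $x_m=b$ and hence $S_m^L\le0$. In this case (2) and (C2) give

$$S_i^R\le\sum_{h=m}^i g_h^R\le\sum_{h=m}^i g_h^L\le S_m^L\le0.$$

Since $r\le q+1$, all of $m,\dots,q$ belong to $I^R$.

Choose $[a,b]$ for $p\le i<m$ and $[b,c]$ for $m\le i\le q$. Doing this for every run gives the new witness. ∎

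## B Why the Two Corrections Are Needed

Both examples have $k=4$. We rescale the domain to $[0,4]$, list each function by its values at $0,1,2,3,4$, and interpolate linearly.

**Without (C2).** Take $f_1=(8,8,8,4,0)$ and $f_2=(0,1,2,3,8)$, with the tightest valid slopes. The optimum is $(3,3)$, of cost $7$. The first round keeps both halves for both indices.

In the second round, the cell $[2,4]$ has $l=2$, $r=3$, $g^L=(-4,1)$ and $g^R=(-4,5)$. Thus $I^L=\{2\}$ and $I^R=\emptyset$. From this cell, index 1 receives only $[3,4]$ and index 2 receives only $[2,3]$. The bound rule deletes the cells of index 1 inside $[0,2]$, whose lower bounds are at least $8$. No cell of index 2 then lies in a gap, and $\mathcal I_2$ becomes empty.

**Without (C1), that is, with $A_i^{\mathrm{LB}}=B_i$.** Take $f_1=(4,2,0,2,4)$, $f_2=(0,0,0,1,2)$ and $f_3=(0,0,3,2,1)$. The optimum is $(2,2,4)$, of cost $1$. Use the following valid slopes, all of which satisfy (C2):

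- at $b=2$, $g^L=(2,1,3)$ and $g^R=(2,1,-1)$;
- at $b=1$, $g^L=g^R=(-2,0,3)$;
- at $b=3$, $g_3^L=g_3^R=-1$.

The first round leaves $\mathcal I_1=\mathcal I_2=\{[0,2]\}$ and $\mathcal I_3=\{[0,2],[2,4]\}$. The second halving gives $\mathcal I_1=\mathcal I_2=\{[0,1],[1,2]\}$ and $\mathcal I_3=\{[0,1],[3,4]\}$. The bound rule keeps only $[1,2]$ for index 1. For index 2, the cell $[0,1]$ lies in no gap, and $B_2([1,2])=1>0=A_2(1)$. Again $\mathcal I_2$ becomes empty.

[^1]: We correct three evident misprints in Lim (2018). Its Assumption 3.3 has $a-b$ and $c-b$ where a linear underestimator, as used in its appendix, requires $z-b$. The second part of $I^R$ in its Algorithm 4 has an empty index range, and we take the mirror image of $I^L$, as its appendix prescribes. The cell width in its Section 3.1 is printed as $1/2^k$ in place of $1/k$.
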